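# Minimax rates for the time dependence of the Ornstein-Uhlenbeck Dirichlet process under Poisson sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the decay parameter $\lambda$ of the Ornstein-Uhlenbeck Dirichlet process can be learned. Single observations arrive at Poisson rate $m$ on $[0,T]$, the centring distribution is known and nonatomic, and $\lambda$ and the mass $M$ are unknown and lie in a compact set. If draws from the process are seen directly, the minimax error is of order $1/(\sqrt T\min\{T,\ell\})$. Here $\ell$ is $m^{1/2}$ for $M>1$, $(m/\log m)^{1/2}$ for $M=1$ and $m^{M/(M+1)}$ for $M<1$. For a class of mixture kernels that includes normal location and normal scale kernels, the same holds with $M/2$ in place of $M$, up to arbitrarily small powers of $m$. If the prior density is bounded away from zero and infinity and $\log m=O(T)$, the posterior attains these rates, with an extra logarithmic factor for mixtures. When $M$ is known, they are also the rates for the whole autocorrelation function.

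## 1 Introduction

Dirichlet process mixtures are a standard Bayesian model for an unknown distribution, and there are now many ways of letting that distribution change over time (Quintana *et al* 2022). An observation taken at time $t$ is given the distribution
$$F_t=\int K_\theta\,G_t(d\theta),$$
where $K_\theta$ is a kernel and $\{G_t\}$ is a process of random probability measures. Griffin (2007) built such a process by normalizing the gamma Ornstein-Uhlenbeck (OU) process of Barndorff-Nielsen and Shephard (2001). This OU Dirichlet process (OUDP) has a mass $M$, which fixes the marginal prior, and a decay parameter $\lambda$, which fixes the time scale of the dependence. Griffin asked how accurately data can determine the autocorrelation function of such processes. This paper answers the question for the OUDP observed at Poisson times.

Existing theory does not supply the answer. When a subordinator-driven OU process is itself observed, $\lambda$ can be read from its decay between jumps (Jongbloed *et al* 2005, Brockwell *et al* 2007). Normalization cancels that decay, so that $G_t$ is constant between jumps. General consistency theorems for hidden Markov models (Douc *et al* 2011, 2020) assume Harris recurrence or dominated transitions. The measure-valued state of the OUDP has neither property, because its atoms never disappear. No rate for the dependence parameter of the OUDP appears to have been obtained before.

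A period of length $T$ contains about $M\lambda T$ jumps, so one might expect an error of order $T^{-1/2}$ however densely the process is sampled. In fact, with direct observations at rate $m$, the minimax error is of order
$$\frac1{\sqrt T\,\min\{T,\ell\}},\qquad \ell\asymp\begin{cases}m^{1/2},&M>1,\\ (m/\log m)^{1/2},&M=1,\\ m^{M/(M+1)},&M<1.\end{cases}\tag{1}$$
Thus the error can be as small as $T^{-3/2}$. If $M>1$ and $n=mT$ is the expected sample size, the error is of order $n^{-1/2}$, as for independent data, as soon as $T\ge n^{1/3}$. On a bounded window no estimator is consistent. For normal location or normal scale mixtures, the transition moves from $M=1$ to $M=2$.

The reason is as follows. Let $W_{0,t}$ be the share of $G_t$ held by atoms already present at time $0$. Then $-\log W_{0,t}$ equals $\lambda t$ plus the increment of a stationary process, and a linear trend in short-memory noise can be estimated with error $T^{-3/2}$ (Grenander 1954). The share soon becomes too small to measure directly, so it has to be built up from ratios over short steps, as in the product-limit estimator of Lynden-Bell (1971). A ratio is poorly measured when a jump almost erases the past, and $\ell$ is the length of time over which these errors remain harmless. The exponent $M/(M+1)$ is familiar from chains of heavy-tailed random conductances (Alexander *et al* 1981).

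Section 2 reviews the OUDP and defines the sampling model. Section 3 states the results, Section 4 constructs the estimators, Section 5 considers Griffin's volatility model, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2 Background

### 2.1 The OUDP

Let $H$ be a nonatomic distribution on a standard Borel space $\mathcal S$. Let $(\tau_j,J_j,\theta_j)_{j\in\mathbb Z}$ be a Poisson process with intensity $M\lambda\,d\tau\,e^{-J}dJ\,H(d\theta)$, listed in time order with $\tau_0\le0<\tau_1$. Put
$$G_t^*=\sum_{\tau_j\le t}J_je^{-\lambda(t-\tau_j)}\delta_{\theta_j},\qquad S_t=G_t^*(\mathcal S),\qquad G_t=G_t^*/S_t .$$
Each $G_t^*$ is a gamma process with shape $MH$ (Griffin 2007). Hence $G_t$ is a Dirichlet process and $S_t\sim\mathrm{Ga}(M,1)$. Moreover $G_t$, $S_t$ and the points after time $t$ are independent.

The process $X_t=e^{\lambda t}S_t$ is nondecreasing with independent increments. For $s<t$,
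$$G_t=W_{s,t}G_s+(1-W_{s,t})\varepsilon_{s,t},\qquad W_{s,t}=X_s/X_t,\tag{2}$$
where $\varepsilon_{s,t}$ is carried by the atoms born in $(s,t]$. The autocorrelation function of $G_t(B)$, for $0<H(B)<1$, is therefore $\rho(t)=\mathrm E W_{0,t}$. Writing $1/X_t=\int_0^\infty e^{-vX_t}dv$ gives
$$\rho(t)=R_M(\lambda t),\qquad R_M(u)=M\int_0^\infty\frac{dv}{(1+v)(1+e^uv)^M}.$$
The function $R_M(u)$ is smooth in $(M,u)$. For $u\ge0$, locally uniformly in $M$,
$$0<-R_M'(u)\le MR_M(u)\le Ce^{-cu}.\tag{3}$$
The last inequality follows from $(1+e^uv)^{-M}\le(e^uv)^{-c}$ with $c=\min\{M,1/2\}$.

### 2.2 The sampling model

Observations are made at the times of an independent Poisson process of rate $m\ge1$ on $[0,T]$, where $T\ge1$. Given the times $t_i$ and the OUDP, the values $y_i\sim F_{t_i}$ are independent. The case $K_\theta=\delta_\theta$ is called *direct observation*. The kernel and $H$ are known. The parameter $\vartheta=(M,\lambda)$ lies in $\Theta=[M_1,M_2]\times[\lambda_1,\lambda_2]$, with $0<M_1<M_2$ and $0<\lambda_1<\lambda_2$.

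The law of the data is $P_\vartheta$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Positive constants $c$ and $C$ may change from line to line, but do not depend on $m$, $T$ or $\vartheta$.

**Definition 1** A rate $r=r(m,T,M)$ is *attainable* if some estimator $\hat\lambda$, possibly randomized and not using $M$, satisfies
$$\lim_{x\to\infty}\ \sup_{m,T\ge1}\ \sup_{\vartheta\in\Theta}P_\vartheta\big(r|\hat\lambda-\lambda|>x\big)=0 .$$
It is *unimprovable* if $\|P_{M,\lambda}-P_{M,\lambda'}\|\le Cr|\lambda-\lambda'|$ on $\Theta$ for all $m,T\ge1$.

If $r$ is unimprovable, then at one of any two values of $\lambda$ a distance $1/(2Cr)$ apart, every estimator errs by at least $1/(4Cr)$ with probability at least $1/4$. This holds even when $M$ is known.

## 3 Rates of estimation

### 3.1 Direct observation

For $W\sim\mathrm{Be}(M,1)$ and $0<\epsilon\le1$, let
$$\gamma_M(\epsilon)=\mathrm E\min\{1,\epsilon/W\}=\epsilon\int_0^{1/\epsilon}\min\{1,v^{-M}\}\,dv .\tag{4}$$
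Let $\ell_M(m)$ be the unique solution of $\ell\,\gamma_M(\ell/m)=1$. As $\epsilon\to0$, $\gamma_M(\epsilon)$ is of order $\epsilon$, $\epsilon\log(1/\epsilon)$ or $\epsilon^M$ according as $M>1$, $M=1$ or $M<1$. So $\ell_M(m)$ has the order shown in (1) as $m\to\infty$.

**Theorem 1** *Let $r=\sqrt T\min\{T,\ell_M(m)\}$.*

*(a) Under direct observation, $r$ is attainable.*

*(b) For every kernel, including direct observation, $r$ is unimprovable.*

The process of Griffin and Steel (2006) gives a useful comparison. It updates a Dirichlet process at Poisson times, with i.i.d. beta weights that are independent of those times. The successive weights of the OUDP are also i.i.d. beta (Pitman and You 2022). With jump rate $M\lambda$, the two processes therefore agree in their marginals, in the law of their jump times and in the law of their sequence of states. In the Griffin-Steel process, however, the number of jumps is sufficient for $\lambda$ in the complete path, so the rate $\sqrt T$ is unimprovable for every $m$. The gain in Theorem 1 comes entirely from the dependence between times and weights.

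### 3.2 Mixture models

Two conditions on the kernel are used.

**(K1)** For each $d\ge1$ there are a measurable $f:\mathcal S\to[0,1]$, whose law under $H$ is nonatomic, and bounded functions $\psi_0,\dots,\psi_d$ with $\int\psi_i\,dK_\theta=f(\theta)^i$.

**(K2)** For each $\eta>0$ there are sets $B$ and $B'$ with $H(B)>1-\eta$ and $H(B')>0$ such that $K_\theta\ll K_{\theta'}$ and $\int(dK_\theta/dK_{\theta'})^2dK_{\theta'}$ is bounded over $\theta\in B$, $\theta'\in B'$.

Direct observation satisfies (K1) but not (K2).

**Example 1: Normal location.** If $K_\theta=\mathrm N(\theta,1)$, then $e^{j^2/2}\cos jy$ has mean $\cos j\theta$. So (K1) holds with $f=(1+\cos\theta)/2$. Condition (K2) holds with bounded intervals.

**Example 2: Normal scale.** If $K_\theta=\mathrm N(0,\theta)$, then (K1) holds with $f=e^{-\theta}$ and $\psi_i(y)=\cos(\sqrt{2i}\,y)$. The integral in (K2) is $\theta'/\sqrt{\theta(2\theta'-\theta)}$. Take $B=[a,b]$, with $a>0$ and $b$ at the top of the support of $H$ restricted to $B$, and $B'=[2b/3,b]$.

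**Theorem 2** *Let $\beta(M)=\min\{1/2,\,M/(M+2)\}$ and $0<\delta<\beta(M_1)$.*

*(a) Under (K1), the rate $\sqrt T\min\{T,m^{\beta(M)-\delta}\}$ is attainable.*

*(b) Under (K2), the rate $\sqrt T\min\{T,m^{\beta(M)+\delta}\}$ is unimprovable.*

In particular, both examples have exact minimax rate $T^{3/2}$ when $T\le m^{\beta(M)-\delta}$.

### 3.3 The autocorrelation function and the posterior

By (3), $\sup_{t\ge0}|R_M(\lambda t)-R_M(\lambda't)|$ lies between $c|\lambda-\lambda'|$ and $C|\lambda-\lambda'|$. This gives the following.

**Corollary 1** *If $M$ is known, the upper and lower bounds of Theorems 1 and 2 also hold for estimating $\rho$ in the supremum norm.*

Lemma 1(b) below shows that an unknown $M$ cannot be estimated faster than $\sqrt{T+\log m}$. In that case the fast rates concern the time scale of $\rho$, not its shape.

**Theorem 3** *Let the prior $\Pi$ on $\Theta$ have a density bounded away from zero and infinity. Fix $\vartheta_0=(M_0,\lambda_0)\in\Theta$ and let $T\to\infty$ with $\log m=O(T)$. Then*
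$$\mathrm E_{\vartheta_0}\,\Pi\big(\sqrt T|M-M_0|+r|\lambda-\lambda_0|>x_T\ \big|\ \text{data}\big)\to0$$
*in each of the following cases:*

*(a) observation is direct, $r=\sqrt T\min\{T,\ell_{M_0}(m)\}$ and $x_T\to\infty$;*

*(b) (K1) holds, $r=\sqrt T\min\{T,m^{\beta(M_0)-\delta}\}$ with $\delta$ as in Theorem 2, and $x_T=\log^2T$.*

### 3.4 Other marginal processes

The upper bound extends to the normalized generalized gamma versions of Griffin's construction, which include the inverse Gaussian case. No matching lower bound is claimed for them.

**Result 1** *Suppose that the marginal Lévy density of the OU process $S_t$ is $bx^{-1-\sigma}e^{-x}$, with $b>0$ and $0<\sigma<1$ known. There is an $m_0$ such that, under direct observation and for $m\ge m_0$, the rate $\sqrt T\min\{T,\sqrt m\}$ is attainable.*

## 4 Estimation methods

Write $\ell=\ell(M)$ for $\ell_M(m)$ in the direct case and for $m^{\beta(M)-\delta}$ in the mixture case. In both cases (Appendix A.1),
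$$cm^c\le\ell\le\sqrt m,\qquad|\log\ell(M)-\log\ell(M')|\le|M-M'|\log m.\tag{5}$$

### 4.1 A pilot estimator

**Lemma 1** *(a) When sampling continues over all time, the $\beta$-mixing coefficient between the data before time $0$ and the data after time $s$ is at most $Cme^{-cs}$.*

*(b) $\|P_{M,\lambda}-P_{M',\lambda}\|\le C\sqrt{T+\log m}\,|M-M'|$.*

*(c) Under (K1) there is an estimator $\tilde\vartheta=(\tilde M,\tilde\lambda)\in\Theta$ with $\mathrm E|\tilde\vartheta-\vartheta|^2\le C/T$.*

### 4.2 Estimation on one block

Consider the data on $[0,L]$ for an integer $L\ge4$. Allocate them at random to three streams of rate $m/3$, which are independent given the OUDP. For a step $h$ with $1/h$ an integer, put
$$U(t)=\frac1h\int_t^{t+h}\frac{ds}{X_s},\qquad Z_j=-\log U(j)-\lambda j .$$
The sequence $Z_j$ is stationary, and
$$D_j:=\log U(j)-\log U(j+1)=\lambda+Z_{j+1}-Z_j.\tag{6}$$
Estimates $\hat D_j$ for $1\le j\le L-2$ are formed as follows. Any quantity that is undefined is given an arbitrary value.

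*Direct case.* Take $h=1$. Let $A_j$ be the set of values seen in stream 1 during $(j-1,j]$. Let $N_j$ count the observations with values in $A_j$ in stream 2 during $(j,j+1]$, and let $N_j'$ count those in stream 3 during $(j+1,j+2]$. Set $\hat D_j=\log(N_j/N_j')$.

*Mixture case.* Take $h=1/\lceil m^{\delta/4}\rceil$ and $k=\lceil4/\delta\rceil$, and use (K1) with $d=4k$. For a polynomial $q(x)=\sum_{l\le d}q_lx^l$, define
$$\bar G_t(q)=\frac1h\int_t^{t+h}\!\!\int q(f(\theta))\,G_s(d\theta)\,ds .$$
For $i=1,2,3$, let $\hat G^i_t(q)$ be $3/(mh)$ times the sum of $\sum_lq_l\psi_l(y)$ over the observations of stream $i$ in $(t,t+h]$.

Let $\mathcal Q$ be the set of monic polynomials of degree $k$ with all roots in $[0,1]$. Let $\hat q_t$ minimize $\hat G^1_{t+h}(q^2)/\hat G^1_t(q^2)$ over $\mathcal Q$. As in moment methods for mixtures (Lindsay 1989), the purpose of this polynomial is to vanish at certain atoms, here the new ones. Set
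$$\hat D_j=\sum_{t\in h\mathbb Z\cap[j,j+1)}\log\frac{\hat G^2_t(\hat q_t^4)}{\hat G^3_{t+h}(\hat q_t^4)} .$$

In both cases take weights $a_j\propto j(L-1-j)$ that sum to one. Let $\tilde\lambda_L$ be the projection of $\sum_ja_j\hat D_j$ onto $[\lambda_1,e^2\lambda_2]$.

**Lemma 2** *The variables $L^{3/2}(\tilde\lambda_L-\lambda)$ are uniformly tight over $m\ge1$, $M\in[M_1,M_2]$, $\lambda\in[\lambda_1,e^2\lambda_2]$ and $4\le L\le2\ell$.*

### 4.3 Combining blocks

Averaging the block estimates is not enough, because their bias can dominate when $T$ is large. The bias is removed by a scaling property. Keep each observation with probability $e^{-u}$, where $u\ge0$, and multiply all times by $e^{-u}$. The result is again a sample at rate $m$, now with parameter $(M,\lambda e^u)$.

Put $\mu=\log\lambda$, $\mu_*=1+\log\lambda_2$ and $\Lambda=e^2\lambda_2/\lambda_1$. By Lemma 2, there is an $A$ such that $\omega=AL^{-3/2}$ satisfies
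$$P(|\log\tilde\lambda_L-\mu|\ge\omega)\le1/4\tag{7}$$
throughout the range of that lemma. Choose $L_0\ge4$ so that $\omega\le1/10$ for $L\ge L_0$. Define the known functions
$$\Psi_M(z)=\frac1{8\omega}\int_{-4\omega}^{4\omega}P_{M,\exp(\mu_*+z+v)}\big(\log\tilde\lambda_L>\mu_*\big)\,dv,\qquad|z|\le3\omega.$$
The final estimator is computed in four steps.

1. Let $L$ be the largest power of two not exceeding $\min\{T/\Lambda,\ell(\tilde M)\}$. If $L<L_0$, return the pilot $\tilde\lambda$. Otherwise form $N=\lfloor T/(\Lambda L)\rfloor$ consecutive blocks of length $\Lambda L$.
2. Compute $\log\tilde\lambda_L$ from the start of each block. Take a median, project it onto $[\log\lambda_1,\log\lambda_2]$, and round it to the nearest point $\mu_0$ of $\omega\mathbb Z$.
3. In each block draw $v$ uniformly from $(-4\omega,4\omega)$, thin and rescale with $u=\mu_*-\mu_0+v$, and recompute $\tilde\lambda_L$. This is possible because $0<u<\log\Lambda$. Let $\bar I$ be the fraction of blocks in which $\log\tilde\lambda_L>\mu_*$.
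4. Let $\hat z$ minimize $|\Psi_{\tilde M}(z)-\bar I|$ over $|z|\le3\omega$. Return $\hat\lambda=\exp(\mu_0+\hat z)$.

## 5 Example: Volatility estimation

Griffin (2007) models returns by the kernel of Example 2 with an inverse gamma centring distribution, and reports posterior medians of $M$ close to one. Consider this model with $M=1$, Poisson observation times and $T\ge\sqrt m$, with $m$ large. If the volatilities were observed, the minimax error for $\lambda$ would be of order $(\log m)^{1/2}(mT)^{-1/2}$. From the returns alone it is $T^{-1/2}m^{-1/3}$, up to arbitrarily small powers of $m$. For $M>2$, observing returns in place of volatilities does not change the exponent.

## 6 Discussion

Normalization hides the decay of the OUDP between jumps, but the decay can be recovered from a long chain of relative weights. The mass parameter determines how often that chain nearly breaks, and hence the rate.

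Several questions remain open. The results do not cover superpositions of OU processes or the long-memory models that Griffin also suggests. The bias correction uses Poisson times, so equally spaced data would need another argument. Normal kernels in which both location and scale vary are not covered. Exact constants and limit distributions are not obtained, and the small powers of $m$ in Theorem 2 may be removable.

## A Proofs

Uniform tightness is proved along arbitrary sequences of parameters and designs, passing to subsequences when convenient. The symbol $O_P$ refers to such a sequence.

### A.1 Proof of (5) and of lemma 1

For $\epsilon\le1\le x$ and $c=\min\{M_1,1/2\}$, formula (4) gives
$$\gamma_M(\epsilon/x)=\epsilon\int_0^{1/\epsilon}\min\{1,(xv)^{-M}\}\,dv\le2x^{-c}\gamma_M(\epsilon).\tag{8}$$
Taking $\epsilon=1$ yields the lower bound on $\ell_M(m)$ in (5). The upper bound follows from $\gamma_M(\epsilon)\ge\epsilon$. The last claim holds because $\gamma_M$ is increasing and $\gamma_M(\epsilon)/\gamma_{M'}(\epsilon)\le m^{|M-M'|}$ for $\epsilon\ge1/m$. In the mixture case (5) is immediate.

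(a) Replace $G_0^*$ by an independent copy, keeping the later points and the observation times. Denote the new quantities by primes. By (2), $\|F_t-F'_t\|\le W_{0,t}+W'_{0,t}$. The two samples after time $s$ can thus be coupled to differ with probability at most $2m\int_s^\infty\rho(t)dt$. The primed sample is independent of the original past, so (3) gives the claim.

(b) Let $M'>M$. First change $M$ to $M'$ for the points in $(-s,T]$. This alters only the mean of their Poisson number, at a cost in total variation of at most $C\sqrt{T+s}\,(M'-M)$.

Next add to $G^*_{-s}$ an independent gamma process with shape $(M'-M)H$. Its share of the total mass at time $-s$ has mean $(M'-M)/M'$ and is independent of that total. Its expected share at time $t$ is therefore at most $C(M'-M)e^{-c(t+s)}$, and this step costs at most $C(M'-M)me^{-cs}$. Take $s=c^{-1}\log m$.

(c) Thin the data to rate one. By (K1) there is a bounded $\psi$ such that $\int\psi\,dK_\theta$ has mean zero and variance one under $H$. For fixed $h\le1$, the statistic
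$$Q_h=\frac1{hT}\sum_{0<t_j-t_i\le h}\psi(y_i)\psi(y_j)$$
has mean $q_h(\vartheta)+O(1/T)$, where $q_h=(M+1)^{-1}\int_0^1R_M(\lambda hu)\,du$. Its contributions from unit intervals have bounded fourth moments and, by (a), mix exponentially. So its variance is $O(1/T)$.

As $h\to0$, the map $(q_h,q_1)$ converges in $C^1(\Theta)$ to $(1/(M+1),q_1)$. The limit has a Lipschitz inverse because $\partial_\lambda q_1<0$. The same is therefore true for a small fixed $h$. Let $\tilde\vartheta$ minimize the distance from $(q_h,q_1)$ to $(Q_h,Q_1)$. ∎

### A.2 Proof of lemma 2

The estimator is bounded, so we may assume that $L\to\infty$, and hence $m\to\infty$.

**The trend.** Since $\log S_j\le Z_j\le\log S_{j+1}+\lambda$, the moments of $Z_j$ are bounded uniformly in $h$. Replace $S_1$ by an independent copy. For $j\ge1$ this produces a copy $Z_j'$ of $Z_j$ that is independent of $Z_0$, and
$$|Z_j-Z_j'|\le2\max\{W_{1,j},W'_{1,j}\}$$
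whenever the maximum is at most $1/2$. By (3) and the fourth moment bound, $|\mathrm{Cov}(Z_0,Z_j)|\le Ce^{-cj}$.

The weights satisfy $a_j\le C/L$ and $|a_j-a_{j-1}|\le C/L^2$, with $a_0=a_{L-1}=0$. Summation by parts in (6) gives
$$\mathrm E\Big(\sum_ja_jD_j-\lambda\Big)^2\le CL^{-3}.$$

**The measurement error.** Let $\mathcal A$ be generated by the OUDP and stream 1. It is shown below that, on an $\mathcal A$-event of probability tending to one, each $\hat D_j-D_j$ is a sum of terms of the form
$$b+\log(1+\xi)-\log(1+\xi'),$$
provided the logarithms are defined. The $b$'s are $\mathcal A$-measurable. Given $\mathcal A$, all the $\xi$'s and $\xi'$'s are independent and centred. Summing over all terms in the block,
$$\sum\big\{|b|+\mathrm E(\xi^2+\xi'^2\mid\mathcal A)\big\}=O_P(1/L).\tag{9}$$
Granting this, $\sum(\xi^2+\xi'^2)=O_P(1/L)$, so the logarithms can be expanded. In $\sum_ja_j(\hat D_j-D_j)$ the linear terms have conditional variance $O_P(L^{-3})$, and the remaining terms total $O_P(L^{-2})$. This proves the lemma.

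**Proof of (9), direct case.** Given $\mathcal A$, the counts $N_j$ and $N'_j$ are independent Poisson variables, with means $(m/3)G_j(A_j)X_jU(j)$ and $(m/3)G_j(A_j)X_jU(j+1)$. So $b=0$, and $\xi,\xi'$ are the relative errors of the counts.

Let $p_t$ be the size of the largest atom of $G_t$, and put $V_j=p_{j-1}W_{j-1,j+2}$. Given the OUDP, the largest atom of $G_{j-1}$ is missing from $A_j$ with probability at most $e^{-mV_j/3}$. If it is present, both means are at least $mV_j/3$.

The first two stick-breaking weights of $G_t$ show that $P(p_t\le x)\le Cx^2$, so $\mathrm E(1/p_t)\le C$. Next, $W_{0,3}\ge S_0/(S_0+e^{3\lambda}Y)$, where $Y=\sum_{0<\tau_i\le3}J_i$ is independent of $S_0$. Hence $P(W_{0,3}\le x)\le Cx^M$. The two factors of $V_j$ are independent, and therefore
$$\mathrm E\min\{1,\epsilon/V_j\}\le\mathrm E(1/p_0)\;\mathrm E\min\{1,\epsilon/W_{0,3}\}\le C\gamma_M(\epsilon).\tag{10}$$
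For $x\ge2$, by (8) and $L\le2\ell$,
$$P\Big(\sum_j\frac{L}{mV_j}>x\Big)\le\sum_j\mathrm E\min\Big\{1,\frac L{xmV_j}\Big\}\le CL\gamma_M\Big(\frac L{xm}\Big)\le Cx^{-c}.$$
The bound on the middle sum with $x=L$ shows that the probability of missing any of the largest atoms is at most $CL^{-c}$. This gives (9).

**Proof of (9), mixture case.** The probability that some window $(t,t+2h]$ of the block, $t\in h\mathbb Z$, holds more than $k$ jumps is at most $CLh^k\le Cm^{-1/2}$. Discard this event.

Put $w=U(t+h)/U(t)\le1$. Regarding $\bar G_t$ as the time average of $G_s$, write
$$\bar G_{t+h}=w\bar G_t+\nu .$$
Atoms born by time $t$ contribute nothing to $\nu$. An atom born at $\tau\in(t,t+2h]$ has $\nu$-mass
$$Je^{\lambda\tau}U(t+h)\frac{\int_t^\tau X_s^{-1}ds}{\int_t^{t+h}X_s^{-1}ds}\quad\text{if }\tau\le t+h,\qquad\frac{Je^{\lambda\tau}}h\int_\tau^{t+2h}\frac{ds}{X_s}\quad\text{otherwise}.$$
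Since $X$ is nondecreasing, both expressions are at least $cJu/S_{t+2h}$, where $u=\min\{\tau-t,\,t+2h-\tau\}/h$. In particular $\nu\ge0$. Let $\underline\nu_t$ be the smallest of these masses, or $1$ if there are none.

Now put
$$p_t=\inf_{q\in\mathcal Q}\int q(f(\theta))^4G_t(d\theta),\qquad V_t=p_tW_{t,t+2h}.$$
For $q\in\mathcal Q$ we have $q^2\ge q^4$ on $[0,1]$. So, by (2), $\bar G_t$ and $\bar G_{t+h}$ are at least $V_t$ at both $q^2$ and $q^4$. Let $\eta_t$ be the largest absolute error of $\hat G^1_t(q^2)$ and $\hat G^1_{t+h}(q^2)$ over $\mathcal Q$. Given the OUDP, the estimate of each monomial is unbiased with variance at most $C/(mh)$. The coefficients of $q\in\mathcal Q$ are bounded, so the conditional mean of $\eta_t^2$ is at most $C/(mh)$. Define
$$\Gamma=\sum_t\frac{\eta_t^2+1/(mh)}{V_t^2\,\underline\nu_t}.$$

Suppose that $\Gamma\le1/16$, so that $\eta_t/V_t\le1/4$ for every $t$. The ratio that is estimated when choosing $\hat q_t$ is $w\{1+\chi(q)\}$, where $\chi(q)=\nu(q^2)/\{w\bar G_t(q^2)\}\ge0$. Some $q\in\mathcal Q$ vanishes at $f(\theta)$ for every new atom $\theta$, and this $q$ has $\chi(q)=0$. Hence $\chi(\hat q_t)\le C\eta_t/V_t$.

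The term of $\hat D_j$ at $t$ equals $-\log w+b+\log(1+\xi)-\log(1+\xi')$. Here $\xi$ and $\xi'$ are the relative errors from streams 2 and 3, with conditional variances at most $C/(mhV_t^2)$. Using $\nu(q^4)\le\nu(q^2)^2/\underline\nu_t$ and Jensen's inequality,
$$|b|\le\frac{\nu(\hat q_t^4)}{w\bar G_t(\hat q_t^4)}\le\frac{\nu(\hat q_t^2)^2}{\underline\nu_t\,w\,\bar G_t(\hat q_t^2)^2}\le\frac{\chi(\hat q_t)^2}{\underline\nu_t}.$$
The terms $-\log w$ sum to $D_j$. So the left side of (9) is at most $C\Gamma$, and it remains to show that $L\Gamma\to0$ in probability.

Pass to a subsequence along which $M\to M_0$. Divide $[0,1]$ into $n$ equal intervals. Each $q\in\mathcal Q$ satisfies $|q|\ge n^{-k}$ outside at most $3k$ of them. Since $f$ has a nonatomic law, for any $\eta>0$ we may take $n$ so large that
$$p_t\ge n^{-4k}\min_BG_t(B),$$
where the minimum is over finitely many sets with $H(B)>1-\eta$. Each $G_t(B)$ is beta distributed with first parameter $MH(B)$. Thus $1/p_t$, like $1/S_t$, has eventually bounded moments of every order below $M_0$. Moreover,
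$$\frac1{V_t^2\underline\nu_t}\le C(1+S_{t+2h})^3\;p_t^{-2}\;S_t^{-2}\,\Big(1+\sum_{t<\tau_i\le t+2h}\frac1{J_iu_i}\Big).$$
The last three factors are independent, and the $u_i$ are uniform on $(0,1)$. By Hölder's inequality, the left side has an eventually bounded moment of each order $s<\min\{1,M_0/2\}$.

Choose such an $s$ with $s/(1+s)>\beta(M_0)-\delta/8$. Eventually $L\le2m^{s/(1+s)-3\delta/4}$. Since $x\mapsto x^s$ is subadditive,
$$\mathrm E(L\Gamma)^s\le CL^{1+s}h^{-1-s}m^{-s}\le Cm^{-\delta/4}\to0.\qquad∎$$

### A.3 Proof of theorems 1(a) and 2(a)

If $T$ is bounded, so is the rate. Let $T\to\infty$ and put $L^*(M)=\min\{T/\Lambda,\ell(M)\}$. By (5), either $L^*$ does not depend on $M$, or $\log m\le C\log T$. In both cases $L^*(\tilde M)/L^*(M)\to1$ in probability, by (5) and Lemma 1(c).

With probability tending to one, step 1 therefore selects one of at most three values in $(L^*(M)/4,\,2L^*(M)]$. It suffices to show that the error is $O_P(1/(L\sqrt T))$ for each such deterministic $L$.

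If $L<L_0$, this is Lemma 1(c). If $L\ge L_0$ and $N$ is bounded, then $T\asymp L$ and Lemma 2 gives $|\mu_0+\hat z-\mu|=O_P(\omega)$, as required.

Suppose that $N\to\infty$. Then $L\asymp\ell\ge cm^c$. By Lemma 1(a), any average of $N$ indicators, one from each block, has variance at most $C/N$. By (7), $z=\mu-\mu_0$ therefore satisfies $|z|\le2\omega$ with probability tending to one.

This leaves at most five values of $\mu_0$. Carry out the thinning with uniform marks, so that $\bar I$ is defined for all five values at once. For each fixed value, the scaling property gives $\mathrm E\bar I=\Psi_M(\mu-\mu_0)$. Hence $\bar I-\Psi_M(z)=O_P(N^{-1/2})$.

Lemma 1(b), applied with horizon $L$ and the enlarged range of $\lambda$, gives
$$\sup|\Psi_{\tilde M}-\Psi_M|\le C\sqrt L\,|\tilde M-M|=O_P(N^{-1/2}).$$
The definition of $\hat z$ now implies $\Psi_M(\hat z)-\Psi_M(z)=O_P(N^{-1/2})$.

The function $\Psi_M$ is absolutely continuous. Its derivative is $1/(8\omega)$ times the difference between the values of the integrand at $v=4\omega$ and $v=-4\omega$. On $[-3\omega,3\omega]$, (7) shows that these values are at least $3/4$ and at most $1/4$. So $\Psi_M'\ge1/(16\omega)$ almost everywhere, and
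$$\hat z-z=O_P(\omega N^{-1/2})=O_P\big(1/(L\sqrt T)\big).\qquad∎$$

### A.4 Proof of theorems 1(b) and 2(b)

The derivative in $\lambda$ is rewritten by integration by parts in the latent variables, a device used for diffusions by Gobet (2001). The direction of integration is chosen to move the effect of $\lambda$ to those jumps whose size is poorly observed.

Write $S_j^-=S_{\tau_j-}$, $S_j^+=S_{\tau_j}$ and $W_j=S_j^-/S_j^+$. For a signed measure $\nu\ll F$ put $\|\nu\|_F^2=\int(d\nu/dF)^2dF$. This decreases when the measure $F$ increases. Define
$$c_j=W_j^2\,\|K_{\theta_j}-F_{\tau_j-}\|_{F_{\tau_j}}^2 .$$
Since $F_{\tau_j}=W_jF_{\tau_j-}+(1-W_j)K_{\theta_j}$, for every kernel
$$c_j\le W_j^2\Big(\frac1{1-W_j}+\frac1{W_j}\Big)=\frac{W_j}{1-W_j}.\tag{11}$$

Fix $\kappa\in\{1,2\}$ and $\epsilon\in[0,1]$, and let $I_j\in\{0,1\}$ be a function of $(G_{\tau_j-},\theta_j)$. Put
$$g(w)=\min\{1,\ \epsilon(1-w)^2w^{-\kappa}\},\qquad g_j=I_jg(W_j).$$
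Let $\phi(t)$ start from $\phi(0)=0$, grow at unit speed, and be multiplied by $1-g_j$ at time $\tau_j$. Write $\phi_j=\phi(\tau_j-)$. Sums over $j$ run over $0<\tau_j\le T$.

**Lemma 3** *Fix $M$. Suppose that for some $L\ge1$ and all $\lambda\in[\lambda_1,\lambda_2]$,*
$$\text{(i)}\ \ g_jc_j\le C\epsilon(1-W_j),\qquad\text{(ii)}\ \ \mathrm E\sum_j\phi_j^4\le CTL^4 .$$
*Then $\|P_{M,\lambda}-P_{M,\lambda'}\|^2\le CT\,(L^2+m\epsilon L+m\epsilon^2L^2)\,(\lambda-\lambda')^2$.*

*Proof.* Let $N$ be the number of jumps in $(0,T]$ and put $z_j=-\log W_j$. Take $G_0$, $S_0$, $N$ and $(\tau_j,\theta_j,z_j)_{j\le N}$ as the latent variables. They determine the path of $G_t$ without reference to $\lambda$, and the law of $(G_0,S_0)$ is free of $\lambda$. The remaining variables have conditional density
$$p=e^{-M\lambda T}\prod_jM\lambda\,S_j^+e^{-(S_j^+-S_j^-)},\qquad S_j^+=S_0e^{z_1+\dots+z_j-\lambda\tau_j},\quad S_j^-=S_j^+e^{-z_j}.$$
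For an event $A$ of the data, let $\Phi$ be its conditional probability given the latent variables. Then $P_{M,\lambda}(A)$ is absolutely continuous in $\lambda$, with derivative $\mathrm E(\Phi\,\partial_\lambda\log p)$.

Put $d_j=\phi_jg_j$ and $\partial_j=\partial/\partial z_j$. Neither $\phi_j$ nor $I_j$ depends on $z_j$, and direct differentiation gives $|\partial_jg_j|\le4$. The product $d_j\Phi p$ vanishes at $z_j=0$ and as $z_j\to\infty$. So $\partial_j(d_j\Phi p)$ integrates to zero. Its terms are integrable by $d_j\le T$, the moments of $N$ and $S_j^+$, and (13) below together with (i). Adding these identities gives
$$\frac d{d\lambda}P_{M,\lambda}(A)=\mathrm E(\Phi\Sigma)+\mathrm E\sum_jd_j\partial_j\Phi,\qquad\Sigma=\Big(\partial_\lambda+\sum_jd_j\partial_j\Big)\log p+\sum_j\partial_jd_j .\tag{12}$$

*The first term.* Since $\phi(t)=t-\sum_{0<\tau_j\le t}d_j$, the operator in brackets sends $\log S_j^-$ to $-\phi_j$ and $\log S_j^+$ to $-\phi_j(1-g_j)$. Therefore
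$$\Sigma=\frac{N-M\lambda T}\lambda+\sum_j\phi_j\big\{(J_j-1)+g_j(1-S_j^+)+\partial_jg_j\big\}.$$
Condition on $G_0^*$, all the times and locations, and the earlier jump sizes. Then $J_j$ is standard exponential, and the density of $z_j$ has logarithmic derivative $1-S_j^+$. By integration by parts, the expression in braces has conditional mean zero. The summands are thus orthogonal. By (ii) and the Cauchy-Schwarz inequality,
$$\mathrm E\Sigma^2\le CT+C\,\mathrm E\sum_j\phi_j^2(1+S_j^+)^2\le CTL^2 .$$

*The second term.* Given the latent variables, the data form a Poisson process with intensity $m\,dt\,F_t(dy)$. The Cauchy-Schwarz inequality for its score gives
$$\Big(\sum_jd_j\partial_j\Phi\Big)^2\le\mathcal I:=m\int_0^T\Big\|\sum_jd_j\partial_jF_t\Big\|_{F_t}^2dt .$$
For $t\ge\tau_j$ we have $\partial_jF_t=W_{\tau_j,t}W_j(K_{\theta_j}-F_{\tau_j-})$ and $F_t\ge W_{\tau_j,t}F_{\tau_j}$. Hence
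$$\|\partial_jF_t\|_{F_t}^2\le c_jW_{\tau_j,t}.\tag{13}$$
For $t<\tau_j$ the derivative is zero.

The numbers $(1-W_j^{1/2})W_{\tau_j,t}^{1/2}$, over $0<\tau_j\le t$, telescope to a sum of at most one. Apply the triangle inequality, the Cauchy-Schwarz inequality with these weights, and then (i). This gives
$$\mathcal I\le2m\sum_j\frac{d_j^2c_j}{1-W_j}\,Y_j\le Cm\epsilon\sum_j\phi_j^2g_jY_j,\qquad Y_j=\int_{\tau_j}^\infty W_{\tau_j,t}^{1/2}\,dt .$$
Given $S_0=s$, we have $W_{0,t}=s/(s+X_t-X_0)$, with $X_t-X_0$ independent of $S_0$. So
$$\mathrm E(W_{0,t}\mid S_0=s)\le(1+s)\,\rho(t)/P(S_0\ge1).$$
By (3) and the strong Markov property, the mean of $Y_j$ given the process up to $\tau_j$ is at most $C(1+S_j^+)$.

Next fix $S_j^-=s$ and put $\tilde g(J)=g(s/(s+J))$. This function is nondecreasing, and it satisfies $\tilde g(J)\le(1+J^2)\tilde g(1)$ and $s\tilde g(1)\le\tilde g(1)+\epsilon$. For a standard exponential $J$, it follows that
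$$\mathrm E\{\tilde g(J)(1+s+J)\}\le C(1+s)\tilde g(1)\le C\{\mathrm E\tilde g(J)+\epsilon\}.$$
Consequently,
$$\mathrm E\mathcal I\le Cm\epsilon\Big(\mathrm E\sum_j\phi_j^2g_j+\epsilon\,\mathrm E\sum_j\phi_j^2\Big).$$
The function $\phi^2$ falls by at least $\phi_j^2g_j$ at $\tau_j$, and otherwise has derivative $2\phi$. So $\sum_j\phi_j^2g_j\le2\int_0^T\phi\,dt$. The compensation formula and (ii) give $M\lambda\,\mathrm E\int_0^T\phi\,dt=\mathrm E\sum_j\phi_j\le CTL$. Thus $\mathrm E\mathcal I\le Cm\epsilon T(L+\epsilon L^2)$. Substitute both bounds in (12) and integrate over $\lambda$. ∎

**Checking (ii).** Under the Palm distribution, which places a jump at time $0$, the gaps $\Delta_j=\tau_j-\tau_{j-1}$ are i.i.d. exponential and each $S_j^-$ is $\mathrm{Ga}(M,1)$. So $W_j$ is $\mathrm{Be}(M,1)$. It is independent of $S_j^+$ and of the later gaps and jump sizes, which together determine all later $W_i$. The pairs $(W_j,\theta_j)$ are therefore i.i.d. This beta-gamma argument is due to Pitman and You (2022).

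We have $\phi_j\le\sum_{n\ge0}\Delta_{j-n}\prod_{i=1}^n(1-g_{j-i})$. By Campbell's formula and the inequalities of Minkowski and Cauchy-Schwarz, (ii) holds whenever
$$\sum_{n\ge0}\Big\{\mathrm E^0\prod_{i=1}^n(1-g_{-i})\Big\}^{1/8}\le CL,\tag{14}$$
where $\mathrm E^0$ is Palm expectation. Also $g(w)\ge\frac14\min\{1,\epsilon w^{-\kappa}\}\mathbf 1\{w\le1/2\}$. Both factors are nonincreasing in $w$, and $W_0^\kappa\sim\mathrm{Be}(M/\kappa,1)$. Hence, for $\epsilon>0$,
$$\mathrm E^0g(W_0)\ge c\,\gamma_{M/\kappa}(\epsilon).\tag{15}$$

**Theorem 1(b).** With $\epsilon=0$ and $L=T$, Lemma 3 shows that $T^{3/2}$ is unimprovable.

Now take $\kappa=1$, $I_j=1$, $L=\ell_M(m)$ and $\epsilon=L/m$. Condition (i) follows from (11). By independence and (15), the sum in (14) is at most $C/\gamma_M(\epsilon)=CL$. Since $m\epsilon=L$ and $m\epsilon^2\le1$, the rate $L\sqrt T$ is unimprovable.

**Theorem 2(b).** Write $\beta=\beta(M)$, and take $\kappa=2$, $\epsilon=m^{\beta-1}/4$ and $L=m^{\beta+\delta}$. With $B$ and $B'$ as in (K2), let $I_j$ indicate that $\theta_j\in B'$ and $G_{\tau_j-}(B^c)\le\sqrt\epsilon$.

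Suppose that $I_j=1$, and split $F_{\tau_j-}$ into the parts arising from $B$ and from $B^c$. By (K2), the first has squared norm at most $C/(1-W_j)$ relative to $F_{\tau_j}$. The second has squared norm at most $\sqrt\epsilon/W_j$. Therefore
$$c_j\le C\big\{W_j^2/(1-W_j)+W_j\sqrt\epsilon\big\}.$$
Condition (i) follows on treating $W_j\ge\sqrt\epsilon$ and $W_j<\sqrt\epsilon\le1/2$ separately.

Let $k=\lceil M\log(1/\epsilon)\rceil$. Let $I_j'$ indicate that $\theta_j\in B'$, that $\theta_{j-1},\dots,\theta_{j-k}\in B$, and that $W_{j-1}\cdots W_{j-k}\le\sqrt\epsilon$. Then $I_j'\le I_j$. The last of the three events has Palm probability at least $1/8$, by the Paley-Zygmund inequality for a sum of $k$ exponential variables. Choose $H(B)$ so close to one that $H(B)^k\ge cm^{-\delta/2}$. Since $\gamma_{M/2}(\epsilon)\ge\epsilon^{\min\{1,M/2\}}\ge cm^{-\beta}$, (15) gives
$$\mathrm E^0\{I'_jg(W_j)\}\ge cm^{-\beta-\delta/2}.$$
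The variables $I'_jg(W_j)$ at indices spaced $k+1$ apart are independent. So the sum in (14) is at most $C(k+1)m^{\beta+\delta/2}\le CL$. As $m\epsilon\le L$ and $m\epsilon^2\le1$, the rate $L\sqrt T$ is unimprovable. Combine this with the bound $T^{3/2}$. ∎

### A.5 Proof of theorem 3

The argument converts estimators into tests and then follows Le Cam (1973). Put
$$d(\vartheta,\vartheta')=\sqrt T|M-M'|+r|\lambda-\lambda'|,$$
with $r$ evaluated at $M_0$.

**Tests.** Thin the data to rate $\min\{m,T^{C_0}\}$. By (5), for large $C_0$ this leaves the rates unchanged. It also shows that the rate at $M$ is comparable to $r$ when $|M-M_0|\le1/\log T$.

For $1\le k\le k_1=\lceil3\log T\rceil$, divide $[0,T]$ into $2k$ equal parts. Compute $(\tilde M,\hat\lambda)$ on alternate parts, and let $\hat\vartheta_k=(\hat M_k,\hat\lambda_k)$ be the coordinatewise median. Shortening the horizon reduces the rates by a factor of at most $(2k)^{3/2}$. By Lemma 1(a), the $k$ estimates are independent up to a total variation error smaller than any power of $1/T$. A binomial bound then shows that, for a large constant $A$, all large $T$ and all $\vartheta$,
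$$P_\vartheta\big(\sqrt T|\hat M_k-M|+r(m,T,M)\,|\hat\lambda_k-\lambda|>Ak^{3/2}\big)\le e^{-k}.$$
After enlarging $A$, the test $\varphi_k=\mathbf 1\{d(\hat\vartheta_k,\vartheta_0)>Ak^{3/2}\}$ has error probability at most $e^{-k}$ at $\vartheta_0$ and at every $\vartheta$ with $d(\vartheta,\vartheta_0)>2Ak^{3/2}$. For $|M-M_0|\le1/\log T$ this follows from the triangle inequality. For other $M$ the first coordinate suffices.

**The posterior.** Let $\Theta_k=\{2Ak^{3/2}<d(\vartheta,\vartheta_0)\le2A(k+1)^{3/2}\}$, omitting the upper limit when $k=k_1$. For small $\eta>0$, let $\mathcal U=\{d(\vartheta,\vartheta_0)\le\eta\}$ in case (a). In case (b), define $\mathcal U$ in the same way with $T^{3/2}$ in place of $r$.

Let $\bar P$ be the prior average of $P_\vartheta$ over $\mathcal U$. By Theorem 1(b) and Lemma 1(b), $\|\bar P-P_{\vartheta_0}\|\le C\eta$. The measure $\Pi(\mathcal U)\bar P$ is at most the prior predictive distribution, so
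$$\bar{\mathrm E}\{(1-\varphi_k)\,\Pi(\Theta_k\mid\text{data})\}\le e^{-k}\,\Pi(\Theta_k)/\Pi(\mathcal U).$$
Consequently, for $k_0\le k_1$,
$$\mathrm E_{\vartheta_0}\Pi\big(d(\vartheta,\vartheta_0)>2Ak_0^{3/2}\mid\text{data}\big)\le C\eta+\sum_{k=k_0}^{k_1}e^{-k}\Big\{1+\frac{\Pi(\Theta_k)}{\Pi(\mathcal U)}\Big\}.$$
The term $k=k_1$ tends to zero because $\Pi(\mathcal U)\ge c\eta^2T^{-2}$. In case (a), the other ratios are at most $Ck^3/\eta^2$, so let $T\to\infty$, then $k_0\to\infty$, then $\eta\to0$. In case (b), take $k_0=k_1$, and let $T\to\infty$ and then $\eta\to0$. ∎

### A.6 Proof of result 1

Let $a^*$ be the size of the largest atom of $G_0^*$. For small $x$, $P(a^*<x)\le\exp(-cx^{-\sigma})$. So $a^*$ and $S_0$ have finite moments of every real order. It follows that
$$\mathrm EW_{0,t}=e^{-\lambda t}\,\mathrm E(S_0/S_t)\le Ce^{-\lambda t},\qquad\mathrm E(1/V_1)=e^{3\lambda}\,\mathrm E(S_3/a^*)\le C,$$
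where $V_1$ is as in the direct case of A.2. The second bound gives $\mathrm E\min\{1,\epsilon/V_j\}\le C\gamma_2(\epsilon)$, which replaces (10).

These two bounds and the moments of $\log S_0$ are the only properties of the gamma law used in Lemma 1(a) and in the direct case of Lemma 2. Equation (2) and the scaling property hold unchanged. The argument of A.3 therefore applies with $\ell=\ell_2(m)\asymp\sqrt m$ and with no nuisance parameter. No pilot is needed, since for $m\ge m_0$ the case $L<L_0$ occurs only when $T$ is bounded. ∎
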